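\documentclass[]{article}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=purple,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{invariant}{Invariant}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\MBB}{\mathrm{MBB}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cp}{\mathrm{cap}}

\title{Which Item Values Guarantee Weighted EFX for Additive Goods?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine exactly which sets of item values guarantee a WEFX (weighted envy-free up to any good) allocation for any number of additive agents with arbitrary positive weights. Suppose that each agent takes her values from one set in a given family. A WEFX allocation always exists if and only if two conditions hold: any three values $a<b<c$ of one set satisfy $c\le a+b$, and at most one ratio greater than $2$ occurs between two values of a set, over the whole family. If a condition fails, there is a counterexample with two agents. Besides the known bivalued case, the positive cases include all instances in which each agent's values are within a factor of two, and three-valued domains such as $\{1,2,3\}$. In the positive cases, our algorithm runs in polynomial time when the values come from a fixed finite set of positive numbers. We also show that, up to rescaling, only the bivalued domains guarantee WEFX together with fractional Pareto optimality.
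\end{abstract}

\section{Introduction}

The theory of fair division, which goes back to Steinhaus \cite{Steinhaus48}, asks how to share resources among agents with different preferences. Often the resources are indivisible and the agents have unequal entitlements, as with heirs to an estate or parties in a coalition. We consider a set $M$ of $m$ indivisible goods and a set $N$ of $n$ agents, each with an additive valuation and a positive weight.

Since envy cannot always be avoided, one allows it to disappear after a good is removed from the envied bundle. Requiring this for some good gives EF1, which is always achievable \cite{LiptonMMS04,Budish11}. Requiring it for every good gives EFX \cite{CaragiannisKMPSW19}, whose existence is known for three additive agents \cite{ChaudhuryGM20} and open for more. A standard way to make progress is to restrict the values of single goods. EFX allocations exist for bivalued instances and when each agent's values are within a factor of two \cite{AmanatidisBFHV21}. They also exist for personalized bivalued instances, where every agent has her own two values \cite{ByrkaMP25,JinT25}. For general three-valued instances, a $2/3$-approximation is known \cite{AmanatidisFS24}.

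Weights change the picture. Weighted EF1 allocations still exist \cite{ChakrabortyISZ21}, but Hajiaghayi, Springer and Yami \cite{HajiaghayiSY24} showed that weighted EFX (WEFX) can fail with two agents. Neoh and Teh \cite{NeohT25} obtained WEFX and Pareto optimality for binary values. Liu and Zhang \cite{LiuZ26} obtained WEFX and fractional Pareto optimality (fPO) for bivalued instances, extending the unweighted result of \cite{BuLLLT24}, and asked about personalized bivalued instances. As noted in \cite{LinWZ26}, little else is known about the restrictions that make WEFX achievable.

We settle this question for all restrictions on the sets of values, personalized or not. A \emph{domain} $\V$ is a family of nonempty subsets of $\mathbb{R}_{\ge0}$. An instance is \emph{over $\V$} if, for each agent, some member of $\V$ contains all her values for single goods. A \emph{ratio} of $\V$ is a number $b/a\in(1,\infty]$, where $a<b$ lie in the same member of $\V$.

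\begin{theorem}\label{thm:main}
For every domain $\V$, the following are equivalent.
\begin{enumerate}
\item Every instance over $\V$, with any number of agents and any weights, has a WEFX allocation.
\item Every two-agent instance over $\V$, with any weights, has a WEFX allocation.
\item $\V$ satisfies both of the following conditions:
\begin{itemize}
\item[(T)] any three values $a<b<c$ in the same member of $\V$ satisfy $c\le a+b$;
\item[(R)] $\V$ has at most one ratio greater than $2$.
\end{itemize}
\end{enumerate}
\end{theorem}

For example, WEFX allocations always exist for values in $\{1,2,3\}$, but not for values in $\{0,1,2\}$, $\{1,2,4\}$ or $\{1,3,4\}$. We are not aware of an earlier exact guarantee for $\{1,2,3\}$ and any number of agents, even with equal weights. For values in an interval $[1,\rho]$, existence is guaranteed exactly when $\rho\le2$. For personalized bivalued domains, it is guaranteed exactly when all ratios above $2$ coincide. The positive direction is constructive.

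\begin{theorem}\label{thm:alg}
Let $\V$ satisfy (T) and (R). Every instance over $\V$ with positive values has a WEFX allocation such that deleting at most one good from each bundle leaves an fPO allocation of the remaining goods. If the values come from a fixed finite set, such an allocation can be computed in polynomial time.
\end{theorem}

The deleted goods cannot be dispensed with. The next theorem shows that the results of \cite{NeohT25,LiuZ26} already cover every domain on which WEFX and fPO are compatible. In particular, the answer to the question of Liu and Zhang is negative as soon as two different ratios are allowed.

\begin{theorem}\label{thm:fpo}
Every instance over $\V$, with any weights, has a WEFX and fPO allocation if and only if $\V$ has at most one ratio.
\end{theorem}

Our algorithm builds on the Fisher market method of Barman, Krishnamurthy and Vaish \cite{BarmanKV18}, which alternates price rises with transfers along shortest paths. Prices were used to certify EFX and WEFX in \cite{GargM23,LiuZ26}. By Theorem \ref{thm:fpo}, however, we cannot stay within market equilibria. We therefore let an agent hold a cheap good that she would not buy, and we start with more places for such goods than there are goods. The difficulty is to bring the number of unfilled places to exactly zero, because one chain of transfers can remove many of them. We show that such a chain can always be cut short.

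\paragraph{Paper Structure.} Section \ref{sec:pre} gives the definitions and a normal form. Section \ref{sec:wefx} presents the algorithm and proves Theorems \ref{thm:main} and \ref{thm:alg}, using the counterexamples of Appendix \ref{sec:counter}. Section \ref{sec:fpo} proves Theorem \ref{thm:fpo}, and Section \ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:pre}

Each agent $i\in N$ has a weight $w_i>0$ and a value $v_i(e)\ge0$ for each good $e\in M$, and $v_i(Y)=\sum_{e\in Y}v_i(e)$ for $Y\subseteq M$. An \emph{allocation} $X=(X_1,\ldots,X_n)$ is a partition of $M$ into possibly empty bundles.

\begin{definition}[WEFX and fPO]
An allocation $X$ is \emph{WEFX} if for all $i,j\in N$ and all $e\in X_j$,
\[ \frac{v_i(X_i)}{w_i}\ge\frac{v_i(X_j\setminus\{e\})}{w_j}. \]
It is \emph{fPO} if no fractional allocation makes some agent better off and no agent worse off.
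\end{definition}

The removed good may have value zero. Neither notion changes when an agent's values are multiplied by a positive constant.

\begin{definition}[Normal Instances]
Fix $k>2$. An agent is \emph{narrow} if all her values lie in $[1,2]$. She is \emph{wide} if she is not narrow and all her values lie in $\{1\}\cup[k-1,2]\cup\{k\}$, where the interval is empty for $k>3$. An instance is \emph{normal} if, for some $k>2$, every agent is narrow or wide.
\end{definition}

Put $k_i=2$ for narrow agents and $k_i=k$ for wide agents. Every value in a normal instance satisfies
\begin{equation}\label{eq:values}
v_i(e)>1\ \Rightarrow\ k_i-1\le v_i(e)\le k_i,
\qquad\qquad
v_i(e)>2\ \Rightarrow\ v_i(e)=k.
\end{equation}

\begin{lemma}\label{lem:normal}
Let $\V$ satisfy (T) and (R). Every instance over $\V$ with positive values is normal after rescaling. If all normal instances have WEFX allocations, then so do all instances over $\V$.
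\end{lemma}
\begin{proof}
Consider an agent with positive values, rescaled so that the smallest is $1$. If she is not narrow, her largest value is the unique ratio $k>2$ of $\V$. Any value $x$ of hers with $1<x<k$ is also a ratio, so $x\le2$ by (R), and $x\ge k-1$ by (T). Thus she is wide.

Now allow zeros. An agent whose values are all zero never envies, so we may change all her values to $1$. Suppose that some agent has both a zero and a positive value. By (T), each such agent has values in $\{0,1\}$ after rescaling. Since $\infty$ is a ratio, all other agents are narrow after rescaling. Replacing every $0$ by $1/k$ gives an instance that is normal after rescaling. One allocation is WEFX in this instance for infinitely many integers $k$. Letting $k\to\infty$ shows that it is WEFX in the original instance.
\end{proof}

\paragraph{Fisher Market.}
We give each agent a \emph{rate} $\beta_i>0$, which converts her utility into money. The rates define
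\[ p(e)=\max_{i\in N}\beta_iv_i(e),\qquad \MBB_i=\{e\in M: p(e)=\beta_iv_i(e)\},\qquad \beta^*=\max_{i\in N}\beta_i. \]
When nonempty, $\MBB_i$ is the set of goods of maximum bang-per-buck for $i$ at the prices $p$. In a normal instance, $p(e)\ge\beta^*$ for every good $e$.

\begin{lemma}\label{lem:certificate}
If $\beta_iv_i(X_i)\ge w_i$ for all $i\in N$, and $p(X_i\setminus\{e\})\le w_i$ for all $i\in N$ and $e\in X_i$, then $X$ is WEFX. If $X_i\subseteq\MBB_i$ for all $i\in N$, then $X$ is fPO.
\end{lemma}
\begin{proof}
In the first case, $\beta_iv_i(X_j\setminus\{e\})/w_j\le p(X_j\setminus\{e\})/w_j\le1\le\beta_iv_i(X_i)/w_i$. In the second case, $X$ maximizes $\sum_i\beta_iv_i(X_i)$ over all fractional allocations.
\end{proof}

\section{WEFX Allocations}\label{sec:wefx}

In this section, we construct a WEFX allocation for a normal instance. We assume $m>n$, since otherwise it suffices to give each agent at most one good.

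\subsection{Cores, Slots and the Initial State}

A \emph{state} consists of the rates, a \emph{threshold} $\tau$, and for each agent $i$ a \emph{core} $C_i\subseteq M$ and $t_i\ge0$ \emph{slots}. The cores are disjoint. Every good outside the cores is a \emph{wildcard} and occupies one slot, and each slot holds at most one wildcard. The remaining slots are \emph{vacant}. A slot stands for one unit of utility, which any good can supply.

The \emph{surplus} of agent $i$ is
\[ s_i=v_i(C_i)-w_i/\beta_i. \]
We also define an upper limit $\bar s_i$ on her surplus and a \emph{cap} on the price of her wildcards:
\[
\bar s_i=\begin{cases}k_i-1&\text{if }t_i=0,\\ 1-t_i&\text{if }t_i\ge1,\end{cases}
\qquad\qquad
\cp_i=\begin{cases}\min_{e\in C_i}p(e)&\text{if }t_i\le1,\\ \beta^*&\text{if }t_i\ge2.\end{cases}
\]
The minimum over an empty core is $\infty$. The cap of a slot is the cap of its owner. We maintain the following invariants.

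\begin{invariant}[Core Invariant]\label{inv:core}
For all $i\in N$ and $e\in C_i$, we have $e\in\MBB_i$ and $v_i(e)>1$.
\end{invariant}

\begin{invariant}[Surplus Invariant]\label{inv:surplus}
For all $i\in N$, we have $-t_i\le s_i\le\bar s_i$. If $t_i\ge2$, then $\beta_i=\beta^*$.
\end{invariant}

\begin{invariant}[Slot Invariant]\label{inv:slot}
We have $\beta^*\le\tau$. Every wildcard of agent $i$ has price at most $\min\{\cp_i,\tau\}$. Every vacant slot has cap at least $\tau$.
\end{invariant}

By Invariant \ref{inv:slot}, any wildcard may be moved to any vacant slot.

\paragraph{The Initial State.}
Put each good $e$ with $\max_iv_i(e)>1$ into the core of an agent who values it most. Let $n_i$ be the number of goods of value $k$ that $i$ receives. Break ties so as to minimize
\[ \Phi=\sum_{i\in N}\ \sum_{q=0}^{n_i-1}\frac{kq+1}{w_i}, \]
which is a minimum-cost assignment problem. This balancing is a variant of the initial phase of \cite{LiuZ26}, and is needed only when $k>3$. Denote the resulting cores by $C_i^0$.

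Set $\tau$ and all rates to $\beta^0=\min_iw_i/(km+2)$, and set $t_i=\lceil-s_i\rceil$. Then $t_i\ge k(m-|C_i^0|)+2$, so there are enough slots for the remaining goods, each of which has price $\beta^0$. Place them arbitrarily. Invariants \ref{inv:core}--\ref{inv:slot} hold.

For a wide agent $y$, let $A(y)$ be the smallest set of agents that contains $y$ and has the following property: if $x\in A(y)$ and $v_x(e)=k$, then the agent whose initial core contains $e$ is in $A(y)$. All agents of $A(y)$ are wide, and
\begin{equation}\label{eq:balance}
\frac{k(n_x-1)+1}{w_x}\le\frac{kn_y+1}{w_y}\qquad\text{for all }x\in A(y).
\end{equation}
Indeed, for $x\ne y$ we could otherwise shift goods of value $k$ along a chain of distinct agents from $x$ to $y$. This would lower $n_x$ by one, raise $n_y$ by one, and decrease $\Phi$. Our last invariant holds trivially in the initial state.

\begin{invariant}[Initial Core Invariant]\label{inv:initial}
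If $k>3$ and $y$ is a wide agent with $t_y\ge2$, then $C_x=C_x^0$ for all $x\in A(y)$.
\end{invariant}

\subsection{The Reallocation Algorithm}

An agent with $s_i=\bar s_i$ is \emph{full} if $t_i=0$, and has a \emph{superfluous} slot if $t_i\ge1$. Under Invariant \ref{inv:surplus}, if nobody has a superfluous slot, then
\begin{equation}\label{eq:slots}
t_i=\max\{0,\lceil-s_i\rceil\}\qquad\text{for all }i\in N.
\end{equation}

\begin{definition}[MBB Graph and Outlets]
The \emph{MBB graph} has vertex set $N$ and an edge $i\to j$ whenever $i\ne j$ and $C_i\cap\MBB_j\ne\emptyset$. Let $S$ consist of the full agents and all agents reachable from them. An agent $i$ is an \emph{outlet} if $\cp_i\le\tau$.
\end{definition}

Edges point in the direction in which goods can move. Every agent with at least two slots is an outlet.

\begin{algorithm}[ht]
\caption{Find a WEFX allocation}\label{alg:main}
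\begin{algorithmic}[1]
\REQUIRE A normal instance with $m>n$
\STATE Compute the initial state
\WHILE{some slot is vacant}
\IF{some agent has a superfluous slot}
\STATE Close one of her slots \hfill (\emph{closing round})
\ELSIF{$S$ contains an outlet}
\STATE Update the state as in Lemma \ref{lem:transfer} \hfill (\emph{transfer round})
\ELSE
\STATE Multiply $\tau$ and all $\beta_j$ with $j\notin S$ by $\lambda$ \hfill (\emph{price-rise round})
\ENDIF
\ENDWHILE
\RETURN $X$, where $X_i$ consists of $C_i$ and the wildcards of $i$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:main} has three kinds of rounds. To \emph{close} a slot, we move its wildcard, if any, to a vacant slot and then delete it. This is possible whenever some slot is vacant. It lowers the number of vacant slots by one, decreases no cap, and preserves Invariant \ref{inv:slot}.

In a price-rise round, $\lambda$ is the smallest factor greater than $1$ at which one of these events occurs:
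\begin{itemize}
\item[(E1)] $s_j=\bar s_j$ for some $j\notin S$;
\item[(E2)] a core good of an agent in $S$ enters $\MBB_j$ for some $j\notin S$;
\item[(E3)] $\tau$ equals the price of a core good of an agent in $S$.
\end{itemize}

Transfer rounds are supplied by the following lemma, which is the heart of the proof.

\begin{lemma}\label{lem:transfer}
Suppose that the invariants hold, some slot is vacant, and no slot is superfluous. Let $i_0\to\cdots\to i_\ell$, with $\ell\ge0$, be a shortest path from the set of full agents to the set of outlets. In time polynomial in the size of the state, we can compute a new state that satisfies the invariants and has the following properties.
\begin{enumerate}
\item The rates are unchanged and no new agent becomes full. The threshold is unchanged or rises to the price of a good that was in the core of an agent on the path.
\item At least one good leaves its core. Each such good becomes a wildcard or moves from some $C_{i_r}$ to $C_{i_{r+1}}$. No wildcard enters a core.
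\end{enumerate}
\end{lemma}

We prove Lemma \ref{lem:transfer}, and check the other two kinds of rounds, at the end of this section. First we derive the theorems.

\paragraph{The Properties of Algorithm \ref{alg:main}.}

\begin{lemma}\label{lem:output}
If the invariants hold and no slot is vacant, then $X$ is WEFX. Deleting the wildcards of the agents with $t_i=1$ leaves an fPO allocation of the remaining goods.
\end{lemma}
\begin{proof}
Every value is at least $1$, so $v_i(X_i)\ge v_i(C_i)+t_i\ge w_i/\beta_i$. By Invariant \ref{inv:core}, $p(C_i)=w_i+\beta_is_i$. Let $e\in X_i$.
\begin{itemize}
\item If $t_i=0$, then $v_i(e)\ge k_i-1\ge s_i$ by \eqref{eq:values}. Hence $p(X_i\setminus\{e\})=w_i+\beta_i(s_i-v_i(e))\le w_i$.
\item If $t_i=1$, the wildcard is a cheapest good of $X_i$, and $s_i\le0$. Hence $p(X_i\setminus\{e\})\le p(C_i)\le w_i$.
\item If $t_i\ge2$, each wildcard has the lowest possible price $\beta^*=\beta_i$, and therefore lies in $\MBB_i$. Hence $p(X_i\setminus\{e\})\le w_i+\beta_i(s_i+t_i-1)\le w_i$.
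\end{itemize}
Both claims now follow from Lemma \ref{lem:certificate}.
\end{proof}

\paragraph{The Running Time of Algorithm \ref{alg:main}.}
Let $D$ be the set of values in the instance, let $\delta=|D|$, and let $T=\lceil1+\max_iw_i/\beta^0\rceil$.

\begin{lemma}\label{lem:time}
Algorithm \ref{alg:main} terminates after at most $T\cdot(nm)^{O(\delta)}$ rounds.
\end{lemma}
\begin{proof}
The rates and the threshold never decrease, so $t_i\le T$ throughout by Invariant \ref{inv:surplus}. Let $B$ be the set of positive numbers of the form
\[ \frac{w_j}{v_j(C)-\bar s}\cdot\pi, \]
where $j\in N$, $C\subseteq M$, $\bar s\in\{k_j-1,0,-1,\ldots,1-T\}$, and $\pi$ is a product of at most $n$ quotients of elements of $D$. Then $|B|\le n(m+1)^\delta(T+1)(2n+1)^\delta$.

An agent with $s_j=\bar s_j$ has rate $w_j/(v_j(C_j)-\bar s_j)$. Along an edge $i\to j$ given by a good $e$, we have $\beta_j=\beta_iv_i(e)/v_j(e)$. Hence every agent in $S$ has her rate in $B$. Likewise, a price-rise round that ends with (E1) or (E2) strictly raises some rate to an element of $B$. One that ends with (E3) strictly raises $\tau$ to an element of $BD=\{xy:x\in B,\,y\in D\}$. So there are at most $(n+\delta)|B|$ price-rise rounds.

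Between price rises, the MBB sets are fixed and the set of full agents can only shrink. While that set is constant, consider the distances from it in the MBB graph. When a good moves from $i_r$ to $i_{r+1}$, each new edge goes from $i_{r+1}$, at distance $r+1$, to an agent at distance at most $r+1$. Thus no distance decreases. Each time a given good leaves a core, its holder is therefore at a larger distance than on the previous occasion, so this happens at most $n$ times. It follows that at most $n^2m$ transfer rounds occur without a price rise. Finally, at most $n$ closing rounds occur in a row, since a closing round leaves its agent with no superfluous slot.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Existence follows from Lemmas \ref{lem:normal}, \ref{lem:output} and \ref{lem:time}. For a fixed finite set of values, $k$ and $\delta$ are bounded by constants, and it remains to control the weights and the bit lengths.

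Let $W=\max_iw_i$, and raise every weight below $\omega=W/(2km)$ to $\omega$. Then $T=O(k^2m^2)$. In a WEFX allocation for the new weights, an agent of weight $\omega$ holds at most one good, because an agent $i$ of weight $W$ has $v_i(X_i)/W\le km/W<1/\omega$. Restoring the original weights therefore preserves WEFX.

For the bit lengths, let $\Lambda$ be the product of the factors $\lambda$ used so far, and let $B'=B\cup BD\cup\{\beta^0\}$. At any time, each rate and the threshold equal an element of $B'$ multiplied by all the factors used since some earlier round. Each price rise brings one of them into $B'$. Hence every new value of $\Lambda$ is an earlier value times a quotient of two elements of $B'$, and all numbers have polynomial length.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Statement 1 implies statement 2 trivially, and statement 2 implies statement 3 by Lemma \ref{lem:counter} in Appendix \ref{sec:counter}. By Lemmas \ref{lem:output} and \ref{lem:time}, every normal instance has a WEFX allocation. So statement 3 implies statement 1 by Lemma \ref{lem:normal}.
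\end{proof}

\paragraph{Maintenance of Invariants.}
A closing round ends with $s_i=-t_i$ for the agent concerned and changes no core, so it preserves all the invariants.

\begin{lemma}\label{lem:rise}
In a price-rise round, $\lambda$ is well defined and the invariants are preserved.
\end{lemma}
\begin{proof}
At the start of the round, $s_j<\bar s_j$ for all $j\notin S$. No core good of an agent in $S$ lies in $\MBB_j$ for $j\notin S$. Since $S$ has no outlet, its agents have at most one slot each and their core goods cost more than $\tau$. So none of the events occurs at factor $1$.

If $S\ne\emptyset$, then (E3) occurs at some finite factor, since a full agent has a nonempty core. If $S=\emptyset$, then $m>n$ gives an agent $j$ with $|C_j|+t_j\ge2$. She satisfies $v_j(C_j)>\bar s_j$, and $s_j$ tends to $v_j(C_j)$ as her rate grows. So (E1) occurs.

By the choice of $\lambda$, core goods of agents in $S$ keep their prices. The prices of all other core goods are multiplied by exactly $\lambda$. This gives Invariant \ref{inv:core}. Surpluses only increase, and by (E1) they do not pass their limits. Agents with at least two slots are outside $S$, so they keep the largest rate. This gives Invariant \ref{inv:surplus}.

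Every price, and $\beta^*$, grows by a factor of at most $\lambda$. The threshold and the caps of agents outside $S$ grow by a factor of exactly $\lambda$. The caps of agents in $S$ remain at least $\tau$ by (E3). This gives Invariant \ref{inv:slot}. Invariant \ref{inv:initial} is unaffected.
\end{proof}

We now turn to transfer rounds and adopt the hypotheses of Lemma \ref{lem:transfer}. Rename the agents so that the path is $0\to1\to\cdots\to\ell$. For $r<\ell$, fix $e_r\in C_r\cap\MBB_{r+1}$. Since the path is shortest, agents $1,\ldots,\ell$ are not full and agents $0,\ldots,\ell-1$ are not outlets. Thus
\begin{equation}\label{eq:expensive}
t_r\le1\quad\text{and}\quad p(e)>\tau\ge\beta^*\qquad\text{for all }r<\ell\text{ and }e\in C_r.
\end{equation}
In particular, $v_{r+1}(e_r)>1$ for all $r<\ell$.

\begin{lemma}\label{lem:protected}
If $k>3$ and $y$ is a wide agent with $t_y\ge2$, then no agent of $A(y)$ lies on the path.
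\end{lemma}
\begin{proof}
By Invariant \ref{inv:initial}, the agents of $A(y)$ hold their initial cores. They all have rate $\beta^*$. Indeed, $y$ does, and if $\beta_x=\beta^*$ and $v_x(e)=k$, then $p(e)=k\beta^*$, so the agent whose core contains $e$ also has rate $\beta^*$.

By \eqref{eq:slots} we have $s_y<-1$, that is, $(kn_y+1)/w_y<1/\beta^*$. By \eqref{eq:balance}, every $x\in A(y)$ then has $s_x=kn_x-w_x/\beta^*<k-1$. So no agent of $A(y)$ is full.

Suppose that agent $r\ge1$ of the path is in $A(y)$. As $v_r(e_{r-1})>1$ and $k>3$, we have $v_r(e_{r-1})=k$. The initial holder of $e_{r-1}$ is therefore in $A(y)$ and still holds it, so $r-1\in A(y)$. Repeating this puts the full agent $0$ in $A(y)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
We will change only the cores and slot counts of agents on the path. An agent acquires a second slot only in Case 2 below, where $k\le3$. Hence Lemma \ref{lem:protected} takes care of Invariant \ref{inv:initial}. Also, by \eqref{eq:expensive}, moving $e_r$ from $C_r$ to $C_{r+1}$ preserves Invariant \ref{inv:core} and does not decrease $\min\{\cp_i,\tau\}$ for any $i$. It therefore preserves Invariant \ref{inv:slot}.

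If $t_\ell\le1$, let $e_\ell$ be a cheapest good of $C_\ell$, so that $p(e_\ell)\le\tau$. If $t_\ell\ge2$, leave $e_\ell$ undefined. Let $a$ be the largest index such that $e_a$ is defined and $s_a-v_a(e_a)\ge-1$. Index $0$ qualifies because agent $0$ is full. Since $s_a\ge v_a(e_a)-1>0$, agent $a$ has no slot. By \eqref{eq:values},
\begin{equation}\label{eq:starter}
-1\le s_a-v_a(e)\le0\qquad\text{for every }e\in C_a\text{ with }p(e)\le p(e_a).
\end{equation}
So agent $a$ can exchange any such good for one slot.

\medskip\noindent\emph{Case 1: $a=\ell$.}
Remove $e_\ell$ from $C_\ell$, give agent $\ell$ a slot, and put $e_\ell$ in it. The invariants hold by \eqref{eq:starter} and the choice of $e_\ell$.

\medskip
From now on assume $a<\ell$. Let $b$ be the smallest index with $a<b\le\ell$ and $s_b+v_b(e_{b-1})<k_b-1$, and put $b=\ell+1$ if there is none. If $t_\ell\ge2$, then $s_\ell<-1$, so $b\le\ell$. Consequently, $e_r$ is defined and $t_r\le1$ for all $r<b$.

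For $a\le r<b$, define \emph{step $r$} as follows: agent $r$ adds $e_{r-1}$ to her core if $r>a$, and then releases $e_r$. In the rest of the proof, $s_r$, $t_r$ and $C_r$ refer to the start of the round, and $s_r'$ is the surplus after step $r$. We have $-1\le s_a'\le0$. For $a<r<b$, the choices of $b$ and $a$ give $s_r+v_r(e_{r-1})\ge k_r-1$ and $s_r-v_r(e_r)<-1$. Since all her values are at most $k_r$,
\[ -1\le s_r'=s_r+v_r(e_{r-1})-v_r(e_r)<k_r-1. \]
Call $r$ an \emph{opener} if $r=a$ or $s_r'<0\le s_r$, and a \emph{closer} if $s_r<0\le s_r'$. As part of her step, an opener receives a vacant slot and a closer closes her slot. By \eqref{eq:slots}, agent $r$ then satisfies Invariant \ref{inv:surplus} and is not full. Agent $\ell$ is never an opener, since $p(e_{\ell-1})>\tau\ge p(e_\ell)$ whenever $e_\ell$ is defined. So every new slot has cap above $\tau$ by \eqref{eq:expensive}.

Let $z\ge1$ be the number of vacant slots at the start of the round, and put
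\[ z_r=z-1+\#\{\text{openers in }[a,r]\}-\#\{\text{closers in }[a,r]\}. \]
Then $z_a=z$, and consecutive terms differ by at most one. The steps can be carried out in order up to and including the first $r$, if any, with $z_r=0$. After step $r$ there are $z_r+1$ vacant slots, and the good $e_r$ is waiting to be placed. We use the first of the following cases that applies.

\medskip\noindent\emph{Case 2: $b=\ell$, and receiving $e_{\ell-1}$ lowers the number of slots that \eqref{eq:slots} prescribes for agent $\ell$ by at least three.}
Then $t_\ell\ge3$, $\beta_\ell=\beta^*$ and $v_\ell(e_{\ell-1})>2$. By \eqref{eq:values}, this value is $k$, so $p(e_{\ell-1})=k\beta^*$. Lemma \ref{lem:protected} with $y=\ell$ gives $k\le3$. Hence agent $\ell$ gives up exactly three slots.

Let $d\ge a$ be the smallest index such that $e_d,\ldots,e_{\ell-1}$ all have price $k\beta^*$. A good $e$ of this price lies in $\MBB_i$ only if $\beta_i=\beta^*$ and $v_i(e)=k$. Thus agents $d,\ldots,\ell$ are wide and have rate $\beta^*$. We claim that $s_d\ge k-3$. If $d=a$, then $s_d\ge k-1$. Otherwise $v_d(e_{d-1})<k$, so $v_d(e_{d-1})\le2$, and the claim follows from $s_d+v_d(e_{d-1})\ge k-1$.

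Instead of carrying out the steps, just move $e_r$ from $C_r$ to $C_{r+1}$ for $d\le r<\ell$. The agents strictly between $d$ and $\ell$ keep their surpluses and slots. The surplus of $d$ becomes $s_d-k\in[-3,-1]$. If it is below $-2$, agent $d$ takes over all three slots given up by $\ell$, with their contents. Otherwise she takes over two of them. These slots have cap $\beta^*$ before and after the change.

If $d$ already had a slot, then $s_d-k<-2$, so she takes all three. Hence at most one slot is left over: either the old slot of $d$ or the third slot of $\ell$. We close it before making the other changes, which is possible since $z\ge1$. The invariants hold.

\medskip\noindent\emph{Case 3: $z_r\ge1$ for all $a\le r<b$.}
Carry out all the steps. At least two slots are then vacant. If $b=\ell+1$, put $e_\ell$ in one of them, which is allowed since $p(e_\ell)\le\tau$. Otherwise, add $e_{b-1}$ to $C_b$ and close slots of agent $b$ until \eqref{eq:slots} holds for her. At most two closings are needed, by \eqref{eq:expensive} if $b<\ell$, and because Case 2 does not apply if $b=\ell$. By the choice of $b$, she is not full. The invariants hold.

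\medskip\noindent\emph{Case 4: $z_r=0$ for some $r$.}
Let $r^*$ be the first such index. Completing the chain might require closing more slots than we can afford, so we cut it at a cheap good. For each opener or closer $r\in[a,r^*]$, let $f_r$ be a cheapest good of $C_r\cup\{e_{r-1}\}$, or of $C_a$ if $r=a$. Among these indices, choose $q$ minimizing $p(f_q)$.

Carry out steps $a,\ldots,q$, except that agent $q$ releases $f_q$ in place of $e_q$. This raises her final surplus by $v_q(e_q)-v_q(f_q)$, which lies in $[0,1]$ by \eqref{eq:values}. We set her slots as follows.
\begin{itemize}
\item If $q=a$, her surplus lies in $[-1,0]$ by \eqref{eq:starter}, and she receives a slot.
\item If $q$ is another opener, her surplus lies in $[-1,1)$. She receives a slot exactly when it is negative.
\item If $q$ is a closer, her surplus is $s_q+v_q(e_{q-1})-v_q(f_q)\in[0,1)$, and she closes her slot.
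\end{itemize}
In each case she satisfies Invariant \ref{inv:surplus} and is not full. The number $z'$ of vacant slots now satisfies $1\le z'\le z_q+1$, and it remains to place $f_q$. If $p(f_q)\le\tau$, put it in any vacant slot.

Suppose that $p(f_q)>\tau$. Since $z_{r^*}=0$, there are at least $z_q$ closers $r$ with $q<r\le r^*$. Each of them still has her slot, and its cap is at least $p(f_r)\ge p(f_q)$. The new slot of agent $a$ also has cap at least $p(f_a)\ge p(f_q)$. We can therefore choose $z'$ slots with cap at least $p(f_q)$. Make them the vacant slots, by moving their wildcards to the vacant slots that were not chosen. Then raise $\tau$ to $p(f_q)$ and put $f_q$ in one of the chosen slots. Invariant \ref{inv:slot} holds for the new threshold.

\medskip
In all four cases, properties 1 and 2 are immediate from the construction.
\end{proof}

\section{WEFX and fPO Allocations}\label{sec:fpo}

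Small instances in which EFX conflicts with efficiency were already known \cite{PlautR20}. With weights, any two different ratios produce such a conflict. For the converse we use two earlier results, both valid for any number of additive agents and any weights. A WEFX and fPO allocation exists when all values lie in $\{1,k\}$ for some $k>1$ \cite[Theorem 2]{LiuZ26}. A WEFX allocation that is Pareto optimal among integral allocations exists when all values lie in $\{0,1\}$ \cite[Theorem 4.3]{NeohT25}.

\begin{proof}[Proof of Theorem \ref{thm:fpo}]
Suppose that $\V$ has at most one ratio. Then each member has at most two values. Agents whose values are all zero can be given nothing, and if there are no other agents, any allocation will do. After rescaling, the remaining values all lie in $\{1,k\}$ for some $k>1$, or all lie in $\{0,1\}$. The two results above apply. In the binary case, a Pareto optimal allocation maximizes total utility and is therefore fPO.

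Conversely, let $r<r'$ be ratios of $\V$, and put $x=1/r$ and $y=1/r'$, so that $0\le y<x<1$. Up to rescaling, the following instance is over $\V$. There are two agents, two \emph{unit goods} that both value at $1$, and a good $f$ with $v_1(f)=x$ and $v_2(f)=y$. The weights are $w_1=1$ and $w_2=\rho$, where $1<\rho<1/x$.

If $X_1\subseteq\{f\}$, then agent $1$ violates WEFX because $x<1/\rho$. If $|X_1|\ge2$, then $v_2(X_2)/\rho<1$, while $X_1$ still contains a unit good after a suitable removal. So agent $2$ violates WEFX. Hence in a WEFX allocation, $X_1$ is a single unit good. Exchanging an $x$-fraction of this good for $f$ leaves agent $1$ indifferent and gives agent $2$ a gain of $x-y>0$. So the allocation is not fPO.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For additive goods and arbitrary weights, we have classified the value domains in two ways.
\begin{enumerate}
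\item \textbf{WEFX} is guaranteed exactly when any three distinct values of a member satisfy the triangle inequality and at most one ratio exceeds $2$.
\item \textbf{WEFX with fPO} is guaranteed exactly when there is at most one ratio.
\end{enumerate}
In both cases, every obstruction already appears with two agents.

\paragraph{Future Directions.}
Our polynomial bound assumes a fixed finite set of positive values. Is there an algorithm that is polynomial on all normal instances? It is also open which domains guarantee WEFX together with Pareto optimality among integral allocations. Finally, one may ask for a corresponding classification for chores, where WEFX is achievable for binary costs but can fail for bivalued costs \cite{LinWZ26}.

\appendix

\section{The Counterexamples}\label{sec:counter}

The first two-agent instance without a WEFX allocation is the four-good example of \cite{HajiaghayiSY24}. The following family, in the same spirit, covers every violation of (T) or (R).

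\begin{lemma}\label{lem:counter}
If $\V$ violates (T) or (R), then some two-agent instance over $\V$ has no WEFX allocation.
\end{lemma}
\begin{proof}
If a member of $\V$ contains $a<b<c$ with $c>a+b$, put $x=b/c$ and $x'=y=a/c$. Otherwise $\V$ has ratios $2<r<r'$, and we put $x=x'=1/r$ and $y=1/r'$. In both cases,
\[ 0\le y<x\qquad\text{and}\qquad x+x'<1. \]
Choose a positive integer $q$ with $x+x'<q/(q+1)$, and a number $\rho$ with $q+y<\rho<q+x$. Up to rescaling, the following instance is over $\V$.

\begin{center}
\begin{tabular}{ccccc}
\hline
 & weight & each of $q+1$ unit goods & $f$ & $f'$\\
\hline
agent $1$ & $1$ & $1$ & $x$ & $x'$\\
agent $2$ & $\rho$ & $1$ & $y$ & $y$\\
\hline
\end{tabular}
\end{center}

Consider any allocation $X$.
\begin{itemize}
\item If $X_1$ contains no unit good, then for any $e\in X_2$,
\[ v_1(X_1)\le x+x'<\frac{q}{q+1}<\frac q\rho\le\frac{v_1(X_2\setminus\{e\})}{\rho}. \]
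\item If $X_1$ is a single unit good, then $v_1(X_1)=1<(q+x)/\rho=v_1(X_2\setminus\{f'\})/\rho$.
\item If $X_1$ contains a unit good and another good $e$, then $v_2(X_2)/\rho\le(q+y)/\rho<1\le v_2(X_1\setminus\{e\})$.
\end{itemize}
So $X$ is not WEFX.
\end{proof}

A concrete case is $v_1=(4,4,4,1,1)$ and $v_2=(8,8,8,1,1)$ with weights $5$ and $11$. The two agents rank the goods identically, so the WEFX guarantee stated for identical ordinal preferences in \cite[Theorem 6]{HajiaghayiSY24} does not hold for arbitrary weights.

\end{document}
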